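# Minimum-violation Motion Planning on Random Roadmaps: A Stable Counterexample and a Sharp Tolerance Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-based minimum-violation planners search a random Kripke structure for the fastest of its safest traces. We show that this search can fail to converge even when it is exact and the environment is generic. For a Dubins car with one safety rule, and any $j\ge1$ and $R\ge2$, we construct a family of environments that contains all small perturbations of a nominal one. With uniform samples and a connection radius large enough for the vehicle, the level of unsafety converges throughout the family. Yet the travel time is at least $R$ times the optimum with probability tending to $1-2^{-j}$, and almost surely infinitely often. The cause is a tie forced by time reversal. For the members with two-segment kerbs, when violating transitions are charged their whole duration, a tolerance $\varepsilon_n$ after $n$ samples makes this probability vanish if and only if $n^{3/7}\varepsilon_n\to\infty$. For a car with a reverse gear no special geometry is needed. If the start has clearance and the goal ignores heading, exact search converges with probability zero to any given trajectory that drives straight along a stretch of sidewalk and never revisits it.

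## I. Introduction

An autonomous car sometimes has to break a rule of the road to finish its trip. It should then break the rule as little as possible and, subject to that, arrive quickly. Reyes Castro, Chaudhari, Tůmová, Karaman, Frazzoli and Rus [1] formalized this as a lexicographic problem and proposed the algorithm MVRRT\*. They state that its trajectories and travel times converge almost surely to the optimum [1, Thm. 16, Lem. 17]. Convergence of the whole cost vector is stated again for propositional rules in [2, Prop. 2], and lexicographic search on random roadmaps is also used in [3].

These guarantees are derived from the theory of scalar costs [4], where two difficulties are known. The original proof for RRT\* has a gap concerning the order of the samples [5], and nonholonomic vehicles need a different connection radius [6], [7]. Priorities add a third difficulty. Razzaq et al. [8], whose work is the closest to ours, argue that sampled trajectories almost never tie in the leading cost, and they introduce a fixed tolerance so that later costs can matter. Halder et al. [9] quantize the costs instead.

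The scarcity of ties does not settle whether exact search is wrong in typical environments. Traces that share their violating transitions do tie exactly, and search then optimizes the rest of the route [3]. One might therefore expect trouble only after a coincidence, such as two crosswalks of equal width, and hope to recover the guarantees under a general-position assumption.

We show that no such assumption on the road can suffice. A car can drive along the same curve in either direction, so the two ways of crossing *one* crosswalk are equally unsafe, whatever its shape. The two directions use different samples. Sampling noise therefore chooses between them, even if one of them needs a long detour. For independent uniform samples we prove the following.

- On a perturbation-stable family of roads with $j$ crosswalks, and with a sufficiently large radius, exact search for a Dubins car chooses each of $2^j$ routes with limiting probability $2^{-j}$. It returns to each route infinitely often, and only one is fast (Thm. 11).
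- In this family, with two-segment kerbs and whole-transition charges, the tolerance needed to obtain the fast route has the sharp threshold $n^{-3/7}$ (Thm. 12).
- In the same family, with the smaller radius of [1], even the level of unsafety fails to converge (Thm. 13).
- With a reverse gear, exact search fails in every environment that has a start with clearance, a goal that ignores heading, and a unique optimum driving straight along a stretch of sidewalk that it does not revisit (Thm. 14).

Thms. 11, 12 and 14 concern exact solutions of the discrete problem, which, at zero tolerance, is what [1] states that its algorithm returns. Thm. 13 covers every trace, and hence MVRRT\* as written.

Sec. II and Sec. III fix the model and the problems. Sec. IV builds the environments, and Sec. V proves the theorems.

## II. Preliminaries

### A. The Dubins Car

A *pose* is $z=(p,\theta)$, with position $p=(x,y)$ and heading $\theta\in S^1$. Poses carry the Euclidean product metric. A *trajectory* satisfies
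$$\dot p=(\cos\theta,\sin\theta),\qquad |\dot\theta|\le1. \tag{1}$$
One trajectory *follows* another within a given distance if this holds at all times after a monotone reparametrization.

Let $\sigma(p,\theta)=(p,\theta+\pi)$. If $\gamma$ is a trajectory on $[0,T]$, so is its *reversal* $t\mapsto\sigma\gamma(T-t)$. The procedure $\mathtt{Steer}(z,z')$ returns a fastest trajectory from $z$ to $z'$, ignoring obstacles, and $d(z,z')$ is its duration. Ties in $\mathtt{Steer}$ are broken measurably and, for almost every pair, consistently with reversal.

### B. Sampled Kripke Structures

An *environment* in a rectangle $Q$ consists of a closed road $F$, an open sidewalk $W$, an initial pose $s_0$ and a compact goal set $\mathcal S_{goal}$. Positions outside $F$ are obstacles. The samples $s_1,s_2,\dots$ are independent and uniform in $Q\times S^1$, whose volume is $\mu$.

**Definition 1 (Kripke structure).** The states of $\mathcal K_n$ are $s_0,\dots,s_n$. A pair $(s_i,s_k)$ with $i\ne k$ is a transition if $\|s_i-s_k\|\le r_{\max(i,k)}$, the trajectory $\mathtt{Steer}(s_i,s_k)$ stays in $F$, and membership in $W$ changes at most once along it.

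The last condition is the trace inclusion of [1]. A *trace* here is a path in $\mathcal K_n$ from $s_0$ to $\mathcal S_{goal}$, and we identify paths with their trajectories. Except in Thms. 13 and 14, we assume
$$1\ge r_1\ge r_2\ge\cdots\to0,\qquad nr_n^4/\log n\to\infty. \tag{2}$$

### C. Level of Unsafety

The only rule is "never be on the sidewalk". The *level of unsafety* $\lambda(\gamma)$ is the time that $\gamma$ spends in $W$, and $T(\gamma)$ is its duration.

**Definition 2 (Charge).** The *exact charge* of a transition is its time in $W$. Its *whole-transition charge* is its duration if either end lies in $W$, and zero otherwise. The charge of a path is the sum over its transitions.

Both charges are at least $\lambda$. The first is used in [2]. The second is a two-sided version of the sidewalk rule of [1], which charges only transitions that end in $W$. Thms. 11 and 12 do not cover that one-sided charge, while Thms. 13 and 14 do.

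## III. Problem Formulation

A trajectory is *admissible* if it runs in $F$ from $s_0$ to $\mathcal S_{goal}$.

**Problem 3.** Minimize $\lambda$ over admissible trajectories, and minimize $T$ among the minimizers. Denote the optimal values by $\lambda^*$ and $T^*$.

**Problem 4.** Given a deterministic tolerance $\varepsilon_n\ge0$, find a fastest trace $\rho_n$ of $\mathcal K_n$ among those whose charge exceeds the least charge by at most $\varepsilon_n$.

The case $\varepsilon_n=0$ is the discrete problem of [1], and we call it *exact search*.

## IV. Construction

We place $j$ crosswalks on a narrow street and surround each by a ring road, which lets the car cross it in the opposite direction. We then reduce Prob. 4 to a comparison of $2j$ random numbers.

### A. The Environments

Fix $j\ge1$ and $R\ge2$. Put $L=40(j+1)$, $H=R(L+1)$ and $X_i=40i$ for $1\le i\le j$. The *street* is $[-10,L+10]\times\{0\}$.

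In coordinates centred at $(X_i,0)$, the upper half of *ring* $i$ leaves $(-10,0)$ heading east and passes through
$$(-8,2),\ (-8,H+2),\ (-6,H+4),\ (10,H+4),\ (12,H+2),\ (12,2).$$
It arrives at $(10,0)$ heading west. Its pieces are alternately quarter circles of radius 2 and straight segments. The lower half is its rotation by $\pi$. Thus the ring is a closed $C^1$ curve, tangent to the street at two junctions. Driven clockwise, it points towards $(X_i,0)$ at both.

Let $\Gamma$ be the union of the street and the rings, let $N_w$ be its closed $w$-neighbourhood, and take $Q\supset N_2$. *Box* $i$ is $B_i=\{|x-X_i|\le5,\ |y|\le1\}$. The positive constants $w\le1/4$ and $\eta\le1/(100j)$ are fixed below and depend only on $j$ and $R$.

**Definition 5 (The family $\mathcal E$).** An environment belongs to $\mathcal E=\mathcal E(j,R)$ if:

- $N_{w/2}\subset F\subset N_w$;
- $W=\bigcup_iW_i$ with $W_i=\{|y|<1,\ f_i(y)<x<g_i(y)\}$, where the *kerbs* $f_i,g_i:[-1,1]\to\mathbb R$ are 1-Lipschitz and uniformly within $\eta$ of $X_i-1-|y|/2$ and $X_i+1+|y|/2$, respectively;
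- $s_0$ is within $\eta$ of $((0,0),0)$;
- $\mathcal S_{goal}$ lies in $\{x\ge L-1\}$ and contains a neighbourhood of $((L,0),0)$.

No symmetry is required, and the boundaries may be polygonal or smooth. Starting from $F=N_{3w/4}$ and the nominal kerbs, every uniformly small deformation of the road and every Lipschitz-small change of the kerbs stays in $\mathcal E$.

A *passage* is a maximal time interval spent in a box. It is *eastbound* or *westbound* if the heading stays within $\pi/8$ of that direction.

**Lemma 6.** If $w$ and $\eta$ are small enough, every admissible trajectory has these properties.

(a) Each passage is eastbound or westbound and traverses its box.

(b) Each box has a passage.

(c) Two passages of one box are at least $H$ time units apart. If some passage is westbound, then $T\ge H$.

*Proof.* Let $\Lambda$ be the compact set of poses tangent to $\Gamma$, in either sense. For any $\delta>0$ and small $w$, every pose of an admissible trajectory is within $\delta$ of $\Lambda$. Otherwise the Arzelà–Ascoli theorem, applied to pieces of unit duration as $w\to0$, would give a trajectory inside $\Gamma$ that is somewhere not tangent to it. Near a box, $\Gamma$ is just the street, so (a) follows.

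For (b), take the poses of $\Lambda$ with $|x-X_i|\le21$ and remove the street poses with $|x-X_i|<4$. What remains is the union of two disjoint compact sets. The first consists of the clockwise ring and the street poses pointing towards $(X_i,0)$. The second is its image under $\sigma$. Some piece of the trajectory runs from $x=X_i-20$ to $x=X_i+20$ while staying between these lines. It has $\dot x\ge0$ at both ends, so it starts near the first set and ends near the second. For small $\delta$ it must therefore enter $B_i$.

For (c), the set $\Lambda\cap\{|y|\le H+2\}$ also splits into two disjoint compact sets: the eastbound street with the ring pieces attached to it, and the image of that set under $\sigma$. While the trajectory is in the band $|y|\le H+1$, it stays near just one of them, initially the first. During that time it crosses each strip $|x-X_i|\le5$ in only one direction, and hence at most once. Leaving the band from $|y|\le1$ takes time at least $H$. ∎

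Fix such a $w$. On an eastbound passage, $x-f_i(y)$ and $x-g_i(y)$ increase at rate at least $\cos\frac\pi8-\sin\frac\pi8>\frac12$. Westbound passages are symmetric. So every passage enters and leaves $W_i$ exactly once.

*Chords.* Let $a_i$ be the distance between the two kerbs of $W_i$. A *chord* is a segment of that length joining them. As $\eta\to0$, all chords approach $[X_i-1,X_i+1]\times\{0\}$. Let $Z_i$ be the compact set of poses on chords, directed along them in either sense.

Two distinct chords cannot meet inside $W_i$, because exchanging their ends would shorten their total length. Each position in $W_i$ thus carries at most two poses of $Z_i$, so $Z_i$ has volume zero. By Arzelà–Ascoli, trajectories between the kerbs whose durations tend to $a_i$ approach chords, in both position and heading.

*Links.* A *pattern* is a vector $\xi\in\{+,-\}^j$. It defines a route in $\Gamma$ from $(0,0)$ to $(L,0)$ that passes each box once. If $\xi_i=+$, the route drives straight through. If $\xi_i=-$, it takes the upper half of ring $i$, drives west through $B_i$, and leaves by the lower half. Removing the street pieces $|x-X_i|<1$ cuts the route into $j+1$ *links*, each with $|\dot\theta|\le1/2$.

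Choose $\delta_0\in(0,w/4]$ with the following property. If the end poses of a link are moved by at most $\delta_0$, they can be joined by a trajectory with $|\dot\theta|\le3/4$ that follows the link within $w/4$ in position and $\pi/16$ in heading, and is at most $1/(2j+2)$ longer. Adding a small cubic polynomial to the link achieves this. Finally, choose $\eta$ so small that $s_0$ and the end poses of all chords are within $\delta_0/2$ of their nominal values.

A link comes near $W$ only on its first and last straight pieces. The monotonicity of $x-f_i(y)$ and $x-g_i(y)$ therefore gives:

> (∗) A trajectory that follows a link within $w/2$ in position and $\pi/8$ in heading, and whose ends are outside $W$, lies in $F\setminus W$.

Joining chords by perturbed straight links gives an admissible trajectory with $\lambda=\sum_ia_i$ and $T\le L+3/4$. By Lem. 6(b), no admissible trajectory is safer. Since $\lambda$ is lower semicontinuous, compactness shows that Prob. 3 has a solution, with
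$$\lambda^*=\sum_ia_i,\qquad L-2\le T^*\le L+1. \tag{3}$$

### B. Following a Trajectory in $\mathcal K_n$

The next lemma is a second-order version, for the Dubins car, of the covering arguments in [4], [6], [7]. Put $h=h_n=\frac1{10}\min\{r_n,\,n^{-1/4}\log n\}$.

**Lemma 7.** Almost surely, for each $\kappa<1$ the following holds for all large $n$. Let $\gamma$ be any trajectory in $N_1$ with $|\dot\theta|\le\kappa$ and duration $T\ge1$. Its ends are joined by a chain of $\mathtt{Steer}$ trajectories through samples among $s_1,\dots,s_n$, each of duration at most $4h$. The chain follows $\gamma$ within $O(h)$ and has duration at most $T(1+O(h^2))$, with absolute implied constants.

*Proof.* For $0<\epsilon\le1/4$, the *cell* of a pose consists of the poses that differ from it by at most $\epsilon h$ lengthwise, $\epsilon h^2$ sideways and $\epsilon h$ in heading. Every cell contains the half-size cell of some point of an $(\epsilon h^2/10)$-net. This net has polynomially many points, and a half-size cell is empty with probability at most $\exp(-n\epsilon^3h^4/\mu)$. By (2) and the Borel–Cantelli lemma, almost surely, for every rational $\epsilon$, all cells centred over $N_1$ contain a sample for large $n$.

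Let $c(t)$ be the position along $\gamma$. Divide $[0,T]$ at times $t_k$ spaced between $h$ and $2h$ apart. For each inner $t_k$, pick a sample in the cell of $\gamma(t_k)$ and shift $t_k$ by the sample's lengthwise offset. The spacings now lie in $[h/2,3h]$. Each sample differs from $\gamma(t_k)$ by at most $2\epsilon h^2$ in position and $2\epsilon h$ in heading.

Let $q$ be the piecewise cubic Hermite interpolant of these differences in position and velocity, with $q=q'=0$ at $0$ and $T$. Then
$$|q|=O(\epsilon h^2),\qquad |q'|=O(\epsilon h),\qquad |q''|=O(\epsilon).$$
The curve $c+q$ passes through the chosen poses, and its curvature is at most 1 if $\epsilon$ is small in terms of $\kappa$. Its length is at most
$$\int_0^T\left(1+c'\cdot q'+\tfrac12|q'|^2\right)=T+\int_0^T\left(\tfrac12|q'|^2-c''\cdot q\right)=T(1+O(h^2)).$$
Each piece has length at most $4h$. Replacing it by $\mathtt{Steer}$ does not lengthen it and moves it by $O(h)$. ∎

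Consecutive poses of the chain are within $4\sqrt2\,h<r_n$ of each other. If its ends are states, the chain is thus a path of $\mathcal K_n$ whenever it stays in $F$ and satisfies trace inclusion.

### C. Reduction to the Crosswalks

**Definition 8 (Crossing).** An *eastbound crossing* of $W_i$ is a path of $\mathcal K_n$ in $B_i$, with heading within $\pi/8$ of east, that starts in $\{x\le f_i(y)\}$, ends in $\{x\ge g_i(y)\}$, and has all its inner states in $W_i$. Westbound crossings are defined symmetrically. Their least charges are $A^+_{n,i}$ and $A^-_{n,i}$, taken to be infinite if there is no such crossing.

**Lemma 9.** Almost surely the following hold.

(a) Every passage of every trace contains a crossing in the same direction.

(b) $A^\pm_{n,i}\to a_i$. On least-charge crossings, the smallest sample index tends to infinity and the largest duration of a transition tends to zero.

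(c) For large $n$ and every pattern $\xi$, some trace has charge $\sum_iA^{\xi_i}_{n,i}$. For $\xi=(+,\dots,+)$, such a trace exists with $T\le L+1$.

*Proof.* (a) By trace inclusion, the passage contains a state in $W_i$. The transitions by which it enters and leaves $W_i$ have ends at most 1 apart, so these ends lie in $B_i$. Their durations are at most $3+4\pi<H$, as a left–straight–left path shows. By Lem. 6(c), both transitions lie within the passage.

(b) Prolong a chord by a small $\beta>0$ at both ends. By Lem. 7 it is followed by a chain that, for large $n$, contains a crossing of charge at most $a_i+3\beta$. This works in both directions, and every charge is at least $a_i$. Hence $A^\pm_{n,i}\to a_i$.

The inner states of least-charge crossings therefore approach $Z_i$. Almost surely no sample lies in this compact null set, so their indices tend to infinity. Every transition of a crossing has an inner state as one end, so the distance between its ends tends to zero. So does its duration, because $|\dot x|>1/2$. Thus the two outer states approach the end poses of chords, and their indices also tend to infinity.

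(c) Take least-charge crossings in the directions $\xi_i$, and a fixed sample in $\mathcal S_{goal}$ within $\delta_0$ of $((L,0),0)$. For large $n$, perturbed links join $s_0$, these crossings and that sample. Apply Lem. 7 to each link with $\kappa=3/4$. By (∗), the resulting chains are paths of $\mathcal K_n$ with zero charge. For the all-plus pattern, the total duration is at most $L+3/4+o(1)$. ∎

By Lems. 6 and 9, the least charge of a trace is eventually $\sum_i\min(A^+_{n,i},A^-_{n,i})$. A trace without westbound passages has charge at least $\sum_iA^+_{n,i}$. Put
$$D_n=\sum_i\max\{A^+_{n,i}-A^-_{n,i},\,0\}.$$
Using (3), almost surely for all large $n$,
$$T(\rho_n)\le T^*+3\ \text{ if } D_n\le\varepsilon_n,\qquad T(\rho_n)\ge H\ge RT^*\ \text{ if } D_n>\varepsilon_n. \tag{4}$$

**Lemma 10.** Almost surely, $A^+_{n,i}\ne A^-_{n,i}$ for all $i$ and all large $n$.

*Proof.* For large $n$, a least-charge eastbound crossing has four consecutive states $b,z,z',b'$ in $W_i$. The three transitions between them lie in $W_i$ and are charged in full. The states $z$ and $z'$ occur only once in this crossing, and in no westbound one.

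There are countably many pairs of index sequences for the two crossings, so fix one. Condition on all other samples and on the headings of $z$ and $z'$. A tie then forces their positions $p,p'$ to satisfy
$$d(b,z)+d(z,z')+d(z',b')=\text{constant}. \tag{5}$$

By Dubins' theorem [10], a fastest path consists of two unit-circle arcs with a segment or a third arc between them. Let $v$ be the vector between the centres of the first and last circles. For fixed headings and path type, $v$ is the displacement plus a constant. Up to one of countably many additive constants, the length is one of
$$|v|,\qquad \sqrt{|v|^2-4}+2\arcsin\frac2{|v|}\pm2\arg v,\qquad \pm4\arcsin\frac{|v|}4 .$$
These expressions are locally analytic in their domains away from $|v|\in\{0,2,4\}$. None is affine on an open set.

If (5) held on a set of positive measure, some analytic sum $\alpha(p)+\Phi(p'-p)+\beta(p')$ of such expressions would be constant on a ball. Its mixed derivatives would give $\nabla^2\Phi=0$, a contradiction. ∎

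## V. Analysis

### A. Exact Search

**Theorem 11.** Take any environment in $\mathcal E(j,R)$, radii satisfying (2), either charge of Def. 2, and $\varepsilon_n=0$.

(i) Almost surely $\lambda(\rho_n)\to\lambda^*$, and the structures $\mathcal K_n$ eventually contain traces with $T\le T^*+3$ whose charges tend to $\lambda^*$.

(ii) Almost surely, for large $n$, the trace $\rho_n$ passes each box exactly once. Let $\Xi_n$ be its pattern of directions. Then $T(\rho_n)\le T^*+3$ if $\Xi_n=(+,\dots,+)$, and $T(\rho_n)\ge RT^*$ otherwise.

(iii) For every pattern $\xi$, we have $\mathbb P(\Xi_n=\xi)\to2^{-j}$, and almost surely $\Xi_n=\xi$ for infinitely many $n$.

In particular, $\mathbb P(T(\rho_n)\ge RT^*)\to1-2^{-j}$, and almost surely neither the trajectories nor their travel times converge.

*Proof.* Part (i) follows from Lem. 9 and (3), since $\lambda(\rho_n)$ lies between $\lambda^*$ and the charge of $\rho_n$. By Lems. 6, 9 and 10, a least-charge trace eventually passes each box once, in its strictly cheaper direction. With (4), this gives (ii).

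Let $E_n(\xi)$ be the event that $A^{\xi_i}_{n,i}<A^{-\xi_i}_{n,i}$ for every $i$. These $2^j$ events are disjoint, and their total probability tends to one. Now apply $\sigma$ to every sample whose position lies in one box $B_i$. This preserves the law of the sample sequence. It reverses each crossing of $W_i$ and preserves its charge, and it leaves the other crosswalks untouched. It therefore exchanges $A^+_{n,i}$ and $A^-_{n,i}$ and fixes the remaining values. So all the events $E_n(\xi)$ have the same probability, which tends to $2^{-j}$.

The event that $E_n(\xi)$ occurs infinitely often thus has probability at least $2^{-j}$. By Lem. 9(b), deleting $s_1,\dots,s_N$, while keeping the indices of the other samples, changes this event only by a null set. It is therefore independent of $s_1,\dots,s_N$ for every $N$. By Kolmogorov's zero–one law, its probability is one. ∎

Safety is affected as well as travel time. Suppose a rule of lower priority forbids westbound driving on the crosswalks. The continuous optimum obeys it. The first class alone determines $\Xi_n$, so exact search breaks the new rule with probability tending to $1-2^{-j}$.

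### B. The Tolerance Threshold

**Theorem 12.** Take an environment in $\mathcal E(j,R)$ in which each kerb consists of two line segments. Assume (2) and use the whole-transition charge. There is a continuous, strictly increasing function $\Psi$ on $[0,\infty]$, with $\Psi(0)=2^{-j}$ and $\Psi(\infty)=1$, such that $n^{3/7}\varepsilon_n\to t$ implies
$$\mathbb P\big(T(\rho_n)\le T^*+3\big)\to\Psi(t),\qquad \mathbb P\big(T(\rho_n)\ge RT^*\big)\to1-\Psi(t).$$
Moreover, the excess of the least charge over $\lambda^*$, multiplied by $n^{3/7}$, converges in law to a positive random variable. Neither limit depends on the radii.

*Proof.* Fix a crosswalk and drop its index. Since $\eta$ is small, the two kerbs bound wedges that point at each other, and the unique chord joins their tips. Let $e$ be its eastward unit direction.

Consider a pose in the box that lies in one of these wedges. Let $u\ge0$ be its depth behind the tip, measured along the chord's line. Its distance from the tip is $O(u)$. If its heading makes an angle $\phi$ with $e$, where $|\phi|\le\pi/4$, give it the *score*
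$$u+|\phi|-\sin|\phi|.$$
Let $M_n$ and $M'_n$ be the least scores among $s_1,\dots,s_n$ in the left and right wedges. Put $m=M_n+M'_n$, which tends to zero almost surely. We claim that, almost surely,
$$A_n^+-a=(1+o(1))\,m+O(h^2). \tag{6}$$

For the lower bound, the charge of a crossing equals its duration $T$. Let its ends have parameters $(u,\phi)$ and $(u',\phi')$, and let $\psi(t)$ be the angle between its heading and $e$. Projecting onto $e$ gives
$$T=a+u+u'+\int_0^T(1-\cos\psi)\,dt. \tag{7}$$
For $t\le|\phi|$ we have $|\psi(t)|\ge|\phi|-t$, so this interval contributes at least $|\phi|-\sin|\phi|$. The last $|\phi'|$ time units contribute likewise. The two intervals are disjoint, since $T\ge a>\pi/2$. Hence $A_n^+\ge a+m$.

For the upper bound, fix $\kappa\in(0,1)$ and take the two samples of least score. From the first, turn at rate $\kappa$ until the heading is $e$. Do the same backwards in time from the second. Both angles are $O(m^{1/3})$, so the resulting parallel poses have a sideways offset of $O(m^{2/3})$. They are at least 1 apart lengthwise. Join them by the graph of a cubic, whose slope and curvature are $O(m^{2/3})$.

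By (7), this trajectory has duration at most $a+m/\kappa+O(m^{4/3})$. Lem. 7 yields a crossing that is longer by at most $O(h^2)$. Since $\kappa$ is arbitrary, (6) follows. The westbound case is the same, with headings measured from $-e$.

For small $s$, the part of a wedge with $u\le s$ has area $bs^2$, for some $b>0$. The poses with score at most $s$ therefore have volume
$$(1+o(1))\int b\,\max\{s-|\phi|^3/6,\,0\}^2\,d\phi=(1+o(1))\,\tfrac97\,6^{1/3}\,b\,s^{7/3}.$$
There are $4j$ least scores $M_{n,k}$, one for each wedge and direction, and they are taken over disjoint sets of poses. Hence
$$\mathbb P\big(n^{3/7}M_{n,k}>t_k\text{ for all }k\big)\to\prod_k\exp\Big(-\frac{9\cdot6^{1/3}\,b_k}{7\mu}\,t_k^{7/3}\Big).$$

Since $h^2=o(n^{-3/7})$, (6) shows that the variables $n^{3/7}(A^\pm_{n,i}-a_i)$ converge jointly to independent variables $Y_i^\pm$. Each is a sum of two independent Weibull variables, and $Y_i^+$ has the same law as $Y_i^-$. The scaled excess of the least charge thus converges to $\sum_i\min(Y_i^+,Y_i^-)$.

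Define
$$\Psi(t)=\mathbb P\Big(\sum_i\max\{Y_i^+-Y_i^-,0\}\le t\Big).$$
This law has an atom of mass $2^{-j}$ at zero and a positive density on $(0,\infty)$. For $t>0$, the theorem follows from (4). For $t=0$, the probability $\mathbb P(D_n\le\varepsilon_n)$ is at least $\mathbb P(D_n=0)$, which tends to $2^{-j}$. Its upper limit is at most $\Psi(t')$ for every $t'>0$. ∎

By passing to subsequences, the fast route is returned with probability tending to one if and only if $n^{3/7}\varepsilon_n\to\infty$. Enlarging the radius within (2) does not improve this exponent.

### C. The Original Connection Radius

Condition (2) asks for a larger radius than [1] uses, as the scaling in [6], [7] suggests. With the original radius, convergence already fails at the first priority level.

**Theorem 13.** Take an environment in $\mathcal E(j,R)$ and let $r_n=O((\log n/n)^{1/3})$. Almost surely, the infimum of $\lambda$ over all traces of all $\mathcal K_n$ is strictly greater than $\lambda^*$. Here the infimum of the empty set is infinite.

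*Proof.* Suppose that some traces have $\lambda\to\lambda^*$. Their states in $W_1$ approach $Z_1$, so the indices of those states tend to infinity. The transitions at those states then have ends $o(1)$ apart, and the argument of Lem. 9(a) produces crossings. Their inner states form simple paths that span an $x$-distance of at least 1 and have least index tending to infinity. Since $|\dot x|>1/2$, every step $(s_i,s_k)$ of these paths is *short*, meaning that $d(s_i,s_k)\le2r_{\max(i,k)}$.

The poses reachable from a given pose within time $t$, forwards or backwards, have volume $O(t\cdot t^2\cdot t)$. Given one end of a pair, the pair is therefore short with probability at most $Cr^4_{\max(i,k)}$. For all large $i$,
$$\sum_{k\ge1}Cr^4_{\max(i,k)}=O\big(i^{-1/3}\log^{4/3}i\big)\le\tfrac12 .$$
So the expected number of simple paths of $m$ short steps that start at $s_i$ and use only indices at least $i$ is at most $2^{-m}$. The same holds for paths that end at $s_i$.

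If one of our paths has a large least index $i$, each of its steps spans at most $i^{-1/4}/2$. It then has at least $i^{1/4}$ steps on one side of $s_i$. Since $\sum_i2^{-i^{1/4}}<\infty$, almost surely this happens for only finitely many $i$, a contradiction. ∎

Passages meet the kerbs transversally, so $\lambda$ is continuous under uniform convergence of admissible trajectories. Hence, almost surely, no sequence of traces converges to an optimum at this radius, and [1, Thm. 16] does not hold as stated.

### D. Cars with a Reverse Gear

Replace (1) by $\dot p=v(\cos\theta,\sin\theta)$, with $|v|\le1$ and $|\dot\theta|\le1$. Now $\sigma$ maps trajectories to trajectories without reversing time, and we take $\mathtt{Steer}$ to commute with it. The minimum time $d$ is the Reeds–Shepp distance, which is continuous and is the minimum of finitely many closed-form expressions [11], [12]. In particular, it is analytic on an open set of full measure.

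**Theorem 14.** Take any environment in which the position of $s_0$ is interior to $F\setminus W$ and $\sigma\mathcal S_{goal}=\mathcal S_{goal}$. Let $r_n\to0$ be eventually nonincreasing, with $nr_n^3\ge(14\mu/\pi)\log n$ for large $n$. Use exact search with any of the three charges. Let $\gamma^*$ be a trajectory with a closed straight piece $I$ of positive length inside $W$, such that no pose of $\sigma I$ lies on $\gamma^*$. Then $\rho_n$ converges to $\gamma^*$, uniformly up to reparametrization, with probability zero.

The radius of [1] satisfies these conditions.

*Proof.* Let $E_N$ be the event that, after deleting $s_1,\dots,s_N$, some sequence of simple least-charge traces converges to $\gamma^*$. The event in the theorem is contained in $E_0$. Almost surely no sample lies on $\gamma^*$ or $\sigma\gamma^*$. A convergent sequence therefore eventually avoids any given sample, and the durations of its transitions tend to zero. In particular, $E_N\subset E_{N+1}$ up to a null set. Since $E_N$ depends only on later samples, $\bigcup_NE_N$ has probability zero or one. It suffices to prove $\mathbb P(E_N)\le1/2$.

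Let $E'_N$ be the event that $E_N$ holds for the samples $\sigma s_1,\sigma s_2,\dots$. It has the same probability as $E_N$, and we show that $E_N\cap E'_N$ is null. On this intersection there are simple least-charge paths $P_n$ from $s_0$ and $P'_n$ from $\sigma s_0$, through the original samples. They converge to $\gamma^*$ and $\sigma\gamma^*$, respectively.

*The charges of $P_n$ and $P'_n$ are eventually equal.* Let $U$ be the set of poses over a small closed disc about the start, interior to $F\setminus W$. For large $n$, a ball of radius $0.49r_n$ centred in $U$ contains none of $s_{N+1},\dots,s_n$ with probability at most $n^{-2.1}$. A $(0.01r_n)$-net of $U$ has $O(n)$ points. By Borel–Cantelli, every pose of $U$ is eventually within $r_n/2$ of one of these samples.

Every remaining sample in $U$ can then be reached from both $s_0$ and $\sigma s_0$ by steps of size at most $r_n$. By continuity of $d$, these steps are transitions of zero charge. The second states of $P_n$ and $P'_n$ eventually lie in $U$. Each path can thus be rerouted to start at the other root without increasing its charge, so the charges are equal.

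*This equality has probability zero.* Consider the stretch of $P_n$ that follows $I$. For large $n$ it lies in $W$ and shares no state with $P'_n$. Fix the two index sequences and four consecutive states $b,z,z',b'$ of the stretch. Conditionally on the other samples, equality of the charges is again equation (5). Outside a null set, it can hold only where its three terms are analytic and their sum is locally constant.

At such a point, $\nabla_{p'}d(z,z')$ is locally independent of $z$, and $\nabla_pd(z,z')$ is locally independent of $z'$. By translation invariance the two gradients are opposite, so both are constant. By rotation invariance they are zero. Thus $d(z,z')$ is locally independent of $p'$.

It follows that the middle transition turns at full rate in one direction throughout. Otherwise its mean turning rate would have absolute value less than 1. We could then mix the turning rate slightly with this mean and run the turn faster, keeping $|v|\le1$. This would reach the same heading at a nearby position in less time, a contradiction.

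So, almost surely, equality forces every inner transition of the stretch to be a full-rate turn. Suppose two consecutive ones, $(b,z)$ and $(z,z')$, turn in opposite directions. Their durations then sum to $\pm(2\theta_z-\theta_b-\theta_{z'})$ modulo $2\pi$. Equality of the charges confines $\theta_z$ to a countable set, which has probability zero. The inner transitions must therefore all turn the same way at unit rate, contradicting convergence to the straight piece $I$. ∎

## VI. Conclusions

For a Dubins car with independent uniform samples, exact minimum-violation search cannot be made asymptotically optimal by assuming a generic road or by enlarging the radius within (2). In our family, a sufficient radius makes the leading level of unsafety converge, while sampling noise decides the next objective. For two-segment kerbs and whole-transition charges, a tolerance overcomes this noise exactly when it is asymptotically larger than $n^{-3/7}$.

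The proofs also suggest another remedy. If each sample is inserted together with its image under $\sigma$, using the same radius, then $A^+_{n,i}=A^-_{n,i}$, and (4) gives the fast route throughout $\mathcal E$. We do not know whether such paired sampling restores convergence on generic roads. The tolerance threshold for the exact charge also remains open.
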